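# Minimax Regret of Differentially Private Decentralized Online Learning on Eavesdropped Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For decentralized online learning with $(\epsilon,0)$-differential privacy (DP) over all $T$ rounds, Wang et al. (2025) obtain $\widetilde O(n(\rho^{-1/4}+d\epsilon^{-1}\rho^{1/4})\sqrt T)$ regret for convex functions and $\widetilde O(n(\rho^{-1/2}+d\epsilon^{-1}))$ regret for strongly convex functions. Here $n$ is the number of learners, $d$ is the dimension, and $\rho$ is the spectral gap. Their guarantee covers the decisions but not the messages, and its optimality was left open. We consider a stronger requirement, in which an eavesdropper also reads any set of links within a budget. For every graph and every budget, we show that the minimax regret against adaptive adversaries is, for large $T$ and up to polylogarithmic factors in $n$,
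$$n\sqrt{\Lambda T}\quad\text{and}\quad n\Lambda\log T,\qquad\text{where}\quad \Lambda=D+\frac{d}{n\epsilon}+\frac{\sqrt d\,\Phi}{n^2\epsilon}.$$
In this formula $D$ is the diameter, and $\Phi\in[n,n^{3/2}]$ measures how many disjoint groups of learners the eavesdropper can isolate. When only the decisions are protected, the privacy terms become $\sqrt{ndT/\epsilon}$ and $d\epsilon^{-1}\log T$, which saves factors of $\sqrt n$ and $n$. The savings remain polynomial in $n$ even when every message is public. In both cases, our upper and lower bounds agree up to universal constants.

## 1. Introduction

Decentralized online convex optimization (D-OCO) is a game between an adversary and $n$ learners placed on the nodes of a connected graph $\mathcal G=([n],E)$. In round $t$, learner $i$ commits to a point $\mathbf x_i(t)$ of a convex set $\mathcal K\subseteq\mathbb R^d$. The adversary then hands it a convex loss $f_{t,i}$, and it exchanges messages with its neighbors. With $f_t=\sum_{j=1}^n f_{t,j}$, its regret is
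$$R_{T,i}=\sum_{t=1}^T f_t(\mathbf x_i(t))-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T f_t(\mathbf x).$$

Since local losses often encode personal data, one would like the whole game to be differentially private. Wang et al. (2025) achieved this with an algorithm called PD-FTGL, which combines accelerated gossip with tree-based aggregation. Their main theorem (Theorem 3.6) gives the two bounds quoted in the abstract, where we have made the dependence on $d$ explicit.

That theorem has three limitations. First, the messages of PD-FTGL carry gradients without noise, so a single compromised link can void the guarantee. Second, the privacy terms grow linearly in $n$, although one loss is only a $1/n$ fraction of the data of a round. Third, there is no accompanying lower bound involving $\epsilon$, and the authors ask whether their rates are optimal at all privacy levels.

We address these limitations together. Each link has a tapping cost, and privacy must hold against an eavesdropper who sees all decisions and all messages on any affordable set of links. Prohibitive costs give the model of Wang et al. (2025), and zero costs make every message public. For all graphs and costs, we give an algorithm, PD-MRGD, and a nearly matching lower bound (Table 1). In particular, the bounds of PD-FTGL are polynomially suboptimal for small $\epsilon$. Moreover, when $n\le d$, publishing every message increases the minimax regret by only a constant factor.

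Three difficulties have to be overcome.

- The learners do not know which links are tapped, so every group that can be isolated must contain a source of noise. We use a Gomory–Hu tree to place few sources, in such a way that each learner relies on only two of them.
- If $m$ sources each perturb all coordinates, the total noise has norm $\sqrt m\,d/\epsilon$. We let different teams of learners report different coordinates, which reduces it to $(d+\sqrt{md})/\epsilon$.
- Easily isolated learners need long blocks to dilute their noise, but imposing those blocks on everyone is wasteful. We give an update in which each class of learners has its own block length and contributes additively to the regret bound.

## 2. Related Work

We first discuss private learning with a single learner. We then turn to networks and to the tools that we borrow.

### 2.1. Private Online Learning with $n=1$

Private online convex optimization was introduced by Jain et al. (2012). Using tree-based aggregation, Smith & Thakurta (2013) obtain $(\epsilon,0)$-DP with polylogarithmic regret for strongly convex functions. Kairouz et al. (2021) obtain $(\epsilon,\delta)$-DP with $\widetilde O(d^{1/4}\sqrt{T/\epsilon})$ regret for convex functions.

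Oblivious adversaries allow a better dependence on $T$. Asi et al. (2024) achieve $\widetilde O(\sqrt T+\sqrt d\,T^{1/3}\epsilon^{-2/3})$ with $(\epsilon,\delta)$-DP, and Asi et al. (2026) achieve $\widetilde O(d^2\sqrt T+d^5/\epsilon)$ with $(\epsilon,0)$-DP. Adaptivity is known to make private prediction from experts harder (Asi et al., 2023). The idea that an adaptive opponent can profit from privacy noise appears in the study of prediction markets by Cummings et al. (2016).

### 2.2. General D-OCO with $n\ge2$

Following Yan et al. (2013), nearly optimal non-private bounds of $\widetilde O(n\rho^{-1/4}\sqrt T)$ and $\widetilde O(n\rho^{-1/2})$ were proved by Wan et al. (2024a;b). Yang et al. (2026) extend them to compressed communication. We reuse the blocking mechanism of this line of work. The term $D$ in our lower bound also rests on the observation of Wan et al. (2024a) that distance acts as delay. On the private side, Li et al. (2018) guarantee $(\epsilon,0)$-DP for each round separately. Wang et al. (2025), the closest work to ours, guarantee it for the whole sequence of decisions.

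Several of our tools come from other problems.

- Eavesdroppers with a limited choice of links are classical in network coding (Cai & Yeung, 2011).
- Noise that cancels across links is used by Sabater et al. (2022) and Allouah et al. (2024).
- Ghazi et al. (2024) bound the error of one private sum on a trust graph by domination and packing numbers. Uncrossing cuts to place sources is familiar from source location problems (Arata et al., 2002).
- Chen et al. (2020) sample coordinates of Kashin's representation for locally private mean estimation.
- Anchoring a stale gradient at the point where it was computed goes back to Weinberger & Ordentlich (2002) and Mishchenko et al. (2020).
- Our information bound adapts transcript factorization arguments for interactive private protocols (McGregor et al., 2010; Duchi & Rogers, 2019; Joseph et al., 2019).

*Table 1.* Regret under $(\epsilon,0)$-DP over all rounds. The entries with $\Theta$ are minimax rates against adaptive adversaries for $T\ge\max\{D,d/\epsilon\}^2$, and $\widetilde\Theta$ hides only powers of $\log n$. One always has $D=O(\rho^{-1/2}\log(2n))$.

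| Losses | Reference | What is protected | Regret |
|---|---|---|---|
| convex | Wang et al. (2025) | decisions | $\widetilde O(n\rho^{-1/4}\sqrt T+nd\rho^{1/4}\sqrt T/\epsilon)$ |
| | this paper | decisions | $\Theta(n\sqrt{DT}+\sqrt{ndT/\epsilon})$ |
| | this paper | decisions, all messages | $\Theta(n\sqrt{DT}+\sqrt{(nd+n^{3/2}\sqrt d)T/\epsilon})$ |
| | this paper | decisions, tapped messages | $\widetilde\Theta(n\sqrt{DT}+\sqrt{(nd+\Phi\sqrt d)T/\epsilon})$ |
| strongly convex | Wang et al. (2025) | decisions | $\widetilde O(n\rho^{-1/2}+nd/\epsilon)$ |
| | this paper | decisions | $\Theta((nD+d/\epsilon)\log T)$ |
| | this paper | decisions, all messages | $\Theta((nD+(d+\sqrt{nd})/\epsilon)\log T)$ |
| | this paper | decisions, tapped messages | $\widetilde\Theta((nD+(d+\Phi\sqrt d/n)/\epsilon)\log T)$ |

## 3. Main Results

After fixing the model, we present our algorithm, a variant that uses only gossip, and the lower bounds. The proofs are in the appendices.

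### 3.1. Assumptions and Definitions

We write $\|\cdot\|$ for the Euclidean norm and set $D=\max\{1,\operatorname{diam}(\mathcal G)\}$.

**Assumption 3.1.** $\mathcal K$ is closed and convex, contains $\mathbf 0$, and lies in the ball of radius $R$ around $\mathbf 0$.

**Assumption 3.2.** All (sub)gradients $\nabla f_{t,i}(\mathbf x)$ with $\mathbf x\in\mathcal K$ have norm at most $G$.

**Assumption 3.3.** For some $\alpha\ge0$, all losses satisfy $f_{t,i}(\mathbf y)\ge f_{t,i}(\mathbf x)+\langle\nabla f_{t,i}(\mathbf x),\mathbf y-\mathbf x\rangle+\frac\alpha2\|\mathbf y-\mathbf x\|^2$ on $\mathcal K$.

**Remark.** Adding the last inequality to its mirror image shows that $\alpha\|\mathbf x-\mathbf y\|\le 2G$ on $\mathcal K$.

The learners have independent coins and no secrets shared in advance. A message sent to a neighbor in round $t$ arrives before the decisions of round $t+1$. The adversary is *adaptive*: it may choose the losses of round $t$ as a function of all decisions up to and including round $t$.

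Each link $e$ has a known cost $c_e\ge0$. For $F\subseteq E$, let $c(F)=\sum_{e\in F}c_e$. Let $\mathrm{View}_F(\mathcal F)$ consist of all decisions and all messages on $F$ when the loss sequence is $\mathcal F$.

**Definition 3.4.** An algorithm is $(\epsilon,0)$-DP if
$$\Pr[\mathrm{View}_F(\mathcal F)\in\mathcal S]\le e^\epsilon\Pr[\mathrm{View}_F(\mathcal F')\in\mathcal S]$$
for all $F$ with $c(F)\le1$, all events $\mathcal S$, and all sequences $\mathcal F,\mathcal F'$ that differ in one loss $f_{t,i}$.

If all $c_e>1$, only the decisions are protected, as in Wang et al. (2025). Our privacy proofs also apply when each loss is produced from the decisions so far by a rule, and one rule is changed. Our lower bounds need privacy only for fixed sequences.

**Definition 3.5.** Let $\partial S$ be the set of links with exactly one end in $S$. A nonempty set $S\subseteq[n]$ is *exposed* if $c(\partial S)\le1$. Let $m(s)$ be the largest number of pairwise disjoint exposed sets that each have at least $s$ learners. We define
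$$\Phi=\max_{s\in[n]}\ s\,m(s)^{3/2},\qquad \Lambda=D+\frac d{n\epsilon}+\frac{\sqrt d\,\Phi}{n^2\epsilon}.$$

**Remark.** Since $[n]$ is exposed and $s\,m(s)\le n$, we have $n\le\Phi\le n^{3/2}$. Some examples follow.

- If no cut is affordable, then $\Phi=n$. If all links are free, then $\Phi=n^{3/2}$.
- For $m$ connected sites of equal size, with untappable internal links and free external links, $\Phi=n\sqrt m$.
- If any single link can be tapped, then $\Phi=\Theta(n)$ on a path and $\Phi=\Theta(n^{3/2})$ on a star.

### 3.2. Our PD-MRGD

We first sort the learners by how easily they can be isolated. Let $s_i$ be the size of a smallest exposed set containing $i$. Write $m_k=m(2^k)$, and let $k_0$ be the least $k\ge0$ with $m_k\le d$. Then $k_0\le\log_2n$, because $m_{\lfloor\log_2n\rfloor}=1$. The *classes* are
$$V_k=\{i:\min\{\lfloor\log_2s_i\rfloor,k_0\}=k\},\qquad n_k=|V_k|.$$
From now on $k$ ranges over the nonempty classes, and $J\le1+\log_2n$ is their number. The next lemma decides who adds noise for whom.

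**Lemma 3.6.** *If $k<k_0$, then $n_k\le2^{k+2}m_k$. Moreover, for every $k$ and $B_k=\min\{n_k,m_k,d\}$, there are a partition of $V_k$ into teams $Y_{k,1},\dots,Y_{k,B_k}$ and sets of guards $W_{k,1},\dots,W_{k,B_k}\subseteq[n]$ such that:*

1. *every exposed set that meets $Y_{k,b}$ also meets $W_{k,b}$;*
2. *$|Y_{k,b}|\le2n_k/B_k$;*
3. *$\sum_b|W_{k,b}|\le6B_k\max\{1,m_k/d\}$.*

Each team will report only some of the coordinates. For this to reduce the sensitivity, gradients must be spread evenly over coordinates.

**Lemma 3.7** (Kashin, 1977; see Theorem 2.2 of Lyubarskii & Vershynin, 2010). *There is a universal constant $\kappa\ge1$ with the following property. For every $d$, there is $U\in\mathbb R^{d\times2d}$ with $UU^\top=I$ such that every $\mathbf g\in\mathbb R^d$ equals $U\mathbf a$ for some $\mathbf a$ with $\|\mathbf a\|_\infty\le\kappa\|\mathbf g\|/\sqrt{2d}$.*

Let $\mathbf a(\mathbf g)$ be the shortest such vector, and put $\gamma=\kappa G/\sqrt{2d}$. For class $k$, split $[2d]$ into $B_k$ chunks of size at most $p_k=\lceil2d/B_k\rceil$, indexed modulo $B_k$. We write $\mathbf v|_b$ for the vector $\mathbf v$ with all entries outside chunk $b$ set to zero. The block length and noise scale of class $k$ are
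$$L_k=4D+\left\lceil\frac{32\sqrt{d\max\{d,m_k\}}}{n_k\epsilon}\right\rceil,\qquad\sigma_k=\frac{4p_k\gamma}\epsilon.\tag{1}$$
Its blocks are $\mathcal T_k(z)=\{(z-1)L_k+1,\dots,zL_k\}$, and round $t$ lies in block $z_k(t)=\lceil t/L_k\rceil$.

All learners play the same decision $\mathbf x(t)$. During block $z+1$, they run Algorithm 1 with fresh coins to estimate the total gradient of class $k$ in block $z$. This takes at most $3D+1\le L_k$ rounds. We write $\mathrm{Lap}^{2d}(\sigma)$ for the law of $2d$ independent centered Laplace variables of scale $\sigma$.

> **Algorithm 1** GuardedSum$(k,z)$
>
> 1. Learner 1 draws $r$ uniformly from $[B_k]$ and sends it down a breadth-first tree.
> 2. Each $i\in Y_{k,b}$ sets $\mathbf y_i=\sum_{t\in\mathcal T_k(z)}\mathbf a(\nabla f_{t,i}(\mathbf x(t)))|_{b+r}$. Each $i\notin V_k$ sets $\mathbf y_i=\mathbf 0$.
> 3. For each $b$, each guard $i\in W_{k,b}$ draws $\boldsymbol\nu_{i,b}\sim\mathrm{Lap}^{2d}(\sigma_k)$ and adds $\boldsymbol\nu_{i,b}|_{b+r}$ to $\mathbf y_i$.
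> 4. For each link $\{i,j\}$ with $i<j$, learner $i$ draws a mask from $\mathrm{Lap}^{2d}(n\sigma_k)$, adds it to $\mathbf y_i$, and sends it to $j$, who subtracts it from $\mathbf y_j$.
> 5. The resulting *shares* $\mathbf y_i$ are summed up the tree, and learner 1 sends $\hat{\mathbf g}_k(z)=B_kU\sum_i\mathbf y_i$ down the tree.

It remains to merge estimates that arrive at different rates. For a parameter $h>0$, define
$$\bar L=\Big(\frac1n\sum_kn_k\sqrt{L_k}\Big)^2,\qquad w_k=n_k\sqrt{L_k/\bar L},\qquad\lambda_k(z)=w_k\Big(\frac h{L_k}+\frac\alpha2\Big\lceil\frac z2\Big\rceil\Big).\tag{2}$$
Let $\bar{\mathbf x}_k(z)$ be the average of $\mathbf x(t)$ over $\mathcal T_k(z)$. We set $\mathbf x(t)=\mathbf 0$ for $t\le0$ and $\hat{\mathbf g}_k(z)=\mathbf 0$ for $z\le0$. The decision is
$$\mathbf x(t)=\operatorname*{argmin}_{\mathbf x\in\mathcal K}\sum_k\left(\frac{\langle\hat{\mathbf g}_k(z_k(t)-2),\mathbf x\rangle}{L_k}+\frac{\lambda_k(z_k(t)-2)}2\big\|\mathbf x-\bar{\mathbf x}_k(z_k(t)-2)\big\|^2\right).\tag{3}$$
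In words, each class takes a gradient step from the place where its gradients were computed, and a weighted average of these steps is projected onto $\mathcal K$. We call the method private decentralized multi-rate gradient descent (PD-MRGD).

> **Algorithm 2** PD-MRGD
>
> 1. Fix the classes, teams, guards, and the parameters in (1) and (2).
> 2. In each round $t$, every learner $i$:
>    - plays $\mathbf x(t)$ from (3) and queries $\nabla f_{t,i}(\mathbf x(t))$;
>    - for each $k$ with $z_k(t)\ge2$, performs its next step of GuardedSum$(k,z_k(t)-1)$.

Each link carries $O(Jd)$ numbers per round. Our main upper bound is as follows.

**Theorem 3.8.** *Under Assumptions 3.1–3.3, Algorithm 2 is $(\epsilon,0)$-DP in the sense of Definition 3.4. Against any adaptive adversary and for every $i\in[n]$,*
$$\mathbb E[R_{T,i}]\le2nhR^2+23\kappa^2nG^2\bar L\sum_{t=1}^T\frac1{\alpha t+4h},\tag{4}$$
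*where*
$$\bar L\le15D+\frac{96d}{n\epsilon}+\frac{384J^2\sqrt d\,\Phi}{n^2\epsilon}\le384J^2\Lambda.\tag{5}$$

**Corollary 3.9.** *If $\alpha=0$ and $h=G\sqrt{\bar LT}/R$, then*
$$\mathbb E[R_{T,i}]\le8\kappa^2nGR\sqrt{\bar LT}.$$

**Corollary 3.10.** *If $\alpha>0$ and $h=\alpha\bar L$, then*
$$\mathbb E[R_{T,i}]\le23\kappa^2\alpha^{-1}nG^2\bar L\,(1+\ln(1+T)).$$

**Remark.** By the AM–GM inequality, the convex bound of Wang et al. (2025, Corollary 3.7) is at least $nGR\sqrt{dT/\epsilon}$ for every $\rho$. Our privacy term is smaller by a factor of order $\sqrt n$ in their model, and of order $\min\{\sqrt n,(nd)^{1/4}\}$ when all messages are public. For strongly convex functions, the corresponding factors are $n$ and $\min\{n,\sqrt{nd}\}$, and their $\log^3T$ becomes $\log T$.

The separate block lengths also matter. Consider a core with untappable links and $m\le n/2$ leaves attached by free links, and let $d=1$. Treating all learners as one class would give a privacy term of order $\sqrt{n\sqrt m\,T/\epsilon}$, whereas ours is of order $\sqrt{(n+m^{3/2})T/\epsilon}$.

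### 3.3. Our Gossip-based Algorithm

Algorithm 2 sends messages along a tree, while PD-FTGL performs one gossip step per round. The improvement does not depend on this difference.

**Assumption 3.11.** The gossip matrix $P$ is supported on $\mathcal G$, symmetric, doubly stochastic, and positive semidefinite, with spectral gap $\rho=1-\sigma_2(P)>0$.

**Theorem 3.12.** *Suppose Assumptions 3.1–3.3 and 3.11 hold. Let $\bar m=1$ if only the decisions must be protected, and let $\bar m=n$ if all messages must be protected as well. Set*
$$L=1+\left\lceil\frac{4\ln(15n^2T^2/\rho)}{\sqrt\rho}\right\rceil+\left\lceil\frac{32\sqrt{d\max\{d,\bar m\}}}{n\epsilon}\right\rceil.$$
*There is an $(\epsilon,0)$-DP algorithm that uses one gossip step per round and whose expected regret is at most the right side of (4), with $\bar L=L$, plus $5\kappa nG^2/h$.*

**Remark.** With $h$ as in Corollaries 3.9 and 3.10, the extra term is at most $5\kappa nGR$ and $5\kappa nG^2/\alpha$, respectively. In the setting of Wang et al. (2025), the regret is therefore $\widetilde O(n\rho^{-1/4}\sqrt T)+O(\sqrt{ndT/\epsilon})$ for convex functions and $\widetilde O(n\rho^{-1/2})+O(d\epsilon^{-1}\log T)$ for strongly convex functions.

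### 3.4. Our Lower Bounds

The following theorem allows messages of any length, and allows each learner to see its entire loss function.

**Theorem 3.13.** *There is a universal constant $C_0>0$ such that the following holds for every connected graph, all costs, all $d\ge1$ and $\epsilon>0$, and all $T\ge T_0=\max\{D,d/\epsilon\}$. Let $\mathcal K$ be the ball of radius $R$ around $\mathbf 0$, and fix any $(\epsilon,0)$-DP algorithm.*

1. *For some learner $i$ and some adaptive adversary with linear losses satisfying Assumption 3.2,*
$$\mathbb E[R_{T,i}]\ge C_0\,nGR\sqrt{\Lambda T}.$$
2. *If $\alpha>0$ and $R=G/(4\alpha)$, then for some learner $i$ and some adaptive adversary satisfying Assumptions 3.2 and 3.3,*
$$\mathbb E[R_{T,i}]\ge C_0\,\alpha^{-1}nG^2\Lambda\,(1+\ln(T/T_0)).$$

**Remark.** Corollary 3.9 is thus optimal up to a factor $O(J)$ for $T\ge T_0$, and Corollary 3.10 is optimal up to $O(J^2)$ for $T\ge T_0^2$. We have $J=1$ whenever all $s_i$ are equal, which covers both untappable and fully public networks. We also have $J=1$ for all costs when $n\le d$. In these cases the minimax regret is determined up to universal constants.

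## 4. Conclusion and Future Work

We have shown that distance, privacy, and eavesdropping together act on D-OCO like a feedback delay of $\Lambda$ rounds. This lowers the regret bounds of Wang et al. (2025), strengthens their privacy guarantee, and identifies the optimal dependence on $\epsilon$ against adaptive adversaries.

Several questions remain. Our lower bounds use an adversary that sees the current decisions. For $n=1$, the convex bound cannot hold for oblivious adversaries in general (Asi et al., 2026), and we do not characterize that setting. We also do not know whether the factor $J$ is necessary. Finally, we make no claim about the time needed to compute the teams for general costs, and we have not studied projection-free updates.

## A. Proof of Lemma 3.6

We use two classical facts about cuts. The first, which can be checked link by link, is
$$c(\partial(S\setminus S'))+c(\partial(S'\setminus S))\le c(\partial S)+c(\partial S').\tag{6}$$
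The second is due to Gomory & Hu (1961). There is a tree $\mathsf H$ on $[n]$ such that deleting any tree edge $\{j,j'\}$ splits $[n]$ into the two sides of a minimum-cost cut of $\mathcal G$ between $j$ and $j'$.

**The size of a class.** Let $k<k_0$. For each $i\in V_k$, fix an exposed set $S_i\ni i$ of size $s_i\in[2^k,2^{k+1})$.

If $i\notin S_j$ and $j\notin S_i$, then $S_i$ and $S_j$ are disjoint. Otherwise, (6) would make $S_i\setminus S_j$ or $S_j\setminus S_i$ a smaller exposed set containing $i$ or $j$, respectively.

Join distinct $i,j\in V_k$ whenever $i\in S_j$ or $j\in S_i$. This graph has average degree at most $2^{k+2}-4$. By Turán's theorem, it has an independent set of size at least $n_k/2^{k+2}$. The corresponding sets $S_i$ are disjoint, so $m_k\ge n_k/2^{k+2}$.

**Minimal exposed sets are subtrees of $\mathsf H$.** Let $S$ be inclusion-minimal among the exposed sets containing a learner $i$. Suppose that the tree path from $i$ to some $v\in S$ visits a vertex $j'\notin S$. Let $j$ precede $j'$ on this path, and let $X$ be the side of the tree edge $\{j,j'\}$ that contains $j'$.

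The set $X\setminus S$ contains $j'$ but not $j$, so $c(\partial(X\setminus S))\ge c(\partial X)$. By (6), $c(\partial(S\setminus X))\le c(\partial S)\le1$. Since $S\setminus X$ contains $i$ and omits $v$, this contradicts minimality. Hence $S$ is connected in $\mathsf H$.

**Two guards per learner.** Now fix any class $k$ and root $\mathsf H$. Consider the nonempty family of exposed subtrees with at least $2^k$ vertices. Repeatedly pick a member whose top vertex is deepest, put that vertex into a set $Q$, and discard all members containing it.

Any remaining member that meets the picked one contains its top vertex. The picked members are therefore disjoint. Thus $|Q|\le m_k$, and $Q$ meets every member of the family.

Let $Q'$ be the closure of $Q$ under lowest common ancestors, so that $|Q'|\le2m_k$. For $v\in Q'$, let $v^+$ be its nearest proper ancestor in $Q'$, or $v$ itself if there is none.

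A component of $\mathsf H-Q'$ has at most one neighbor above it. It also has at most one neighbor below it, since the lowest common ancestor of two such neighbors would lie in the component. Hence all its neighbors belong to one pair $\{v,v^+\}$. Assign this pair to the learners of $V_k$ in the component. Assign $\{i,i^+\}$ to each $i\in V_k\cap Q'$.

Let $S$ be any exposed set containing $i\in V_k$. By the previous step, $S$ contains an exposed subtree containing $i$. This subtree has at least $s_i\ge2^k$ vertices, so it meets $Q$. If $i\notin Q'$, the subtree must therefore leave the component of $i$ through one of its neighbors. In all cases, $S$ meets the pair assigned to $i$.

**Teams.** List $V_k$ so that learners with the same pair are consecutive. Cut the list into $B_k$ segments of size at most $\lceil n_k/B_k\rceil\le2n_k/B_k$. These segments are the teams. Let $W_{k,b}$ be the union of the pairs assigned in team $b$. Properties 1 and 2 follow.

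The number of incidences between teams and pairs is at most $\min\{n_k,2m_k+B_k\}\le3\min\{n_k,m_k\}$. Hence
$$\sum_b|W_{k,b}|\le6\min\{n_k,m_k\}\le6B_k\max\{1,m_k/d\}.\qquad\blacksquare$$

## B. Proof of the Privacy Guarantee in Theorem 3.8

Fix $F$ with $c(F)\le1$. Let $\mathcal F$ and $\mathcal F'$ differ in $f_{\tau,v}$, where $v\in Y_{k,b}$ and $\tau\in\mathcal T_k(z)$.

The component of $v$ in $([n],E\setminus F)$ has its boundary inside $F$, so it is exposed. By Lemma 3.6, it contains a guard $v'\in W_{k,b}$. Choose a simple path from $v$ to $v'$ that avoids $F$. It has fewer than $n$ links.

Let $\omega_1$ consist of $\boldsymbol\nu_{v',b}$ and the masks on this path in GuardedSum$(k,z)$. Condition on all other randomness. The loss $f_{\tau,v}$ and the variables in $\omega_1$ are used only in this call, which starts after round $zL_k$. Therefore, the decisions through round $zL_k$ are fixed, and are the same under $\mathcal F$ and $\mathcal F'$. This also holds when the losses are functions of the decisions so far.

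It follows that the value of $\mathbf y_v$ in line 2 under $\mathcal F$, minus its value under $\mathcal F'$, is a fixed vector $\boldsymbol\Delta$. It is supported on chunk $b+r$, and
$$\|\boldsymbol\Delta\|_1\le2p_k\gamma=\epsilon\sigma_k/2.$$

Define a translate $\omega_1'$ of $\omega_1$ as follows. Add $\boldsymbol\Delta$ to $\boldsymbol\nu_{v',b}$. Shift each mask on the path by $\pm\boldsymbol\Delta$, so that the endpoint nearer to $v$ gains $\boldsymbol\Delta$ and the other endpoint loses $\boldsymbol\Delta$. The net effect is to add $\boldsymbol\Delta$ to the share of $v$ and to leave all other shares unchanged.

Thus the runs $(\mathcal F,\omega_1)$ and $(\mathcal F',\omega_1')$ have the same shares in this call. By induction over rounds, they have the same decisions and the same messages throughout, apart from the shifted masks. These masks do not travel on $F$, so the two views coincide.

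The translation preserves Lebesgue measure and changes the density of $\omega_1$ by a factor of at most
$$\exp\Big(\frac{\|\boldsymbol\Delta\|_1}{\sigma_k}+\frac{(n-1)\|\boldsymbol\Delta\|_1}{n\sigma_k}\Big)\le e^\epsilon.$$
Integrating over $\omega_1$ and then over the other randomness proves the claim. $\blacksquare$

## C. Proof of the Regret Bound in Theorem 3.8

Let $\mathbf g_k(t)=\sum_{j\in V_k}\nabla f_{t,j}(\mathbf x(t))$, so that $\|\mathbf g_k(t)\|\le n_kG$. By Assumption 3.3, $R_{T,i}\le\max_{\mathbf u\in\mathcal K}\mathcal R(\mathbf u)$, where
$$\mathcal R(\mathbf u)=\sum_{t=1}^T\Big(\sum_k\langle\mathbf g_k(t),\mathbf x(t)-\mathbf u\rangle-\frac{n\alpha}2\|\mathbf x(t)-\mathbf u\|^2\Big).\tag{7}$$

Put $Z_k=\lfloor T/L_k\rfloor$. For $1\le z\le Z_k$, define the estimation error
$$\boldsymbol\xi_k(z)=\hat{\mathbf g}_k(z)-\sum_{t\in\mathcal T_k(z)}\mathbf g_k(t),$$
where the last call is completed after the game if necessary. For all other $z$, set $\boldsymbol\xi_k(z)=\mathbf 0$. Define
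$$\tilde{\mathbf g}_k(t)=\mathbf g_k(t)+\boldsymbol\xi_k(z_k(t))/L_k$$
for $t\in[T]$, and $\tilde{\mathbf g}_k(t)=\mathbf 0$ for $t\le0$. From (2), we have
$$\sum_kw_k=n,\qquad\sum_k\frac{n_k^2L_k}{w_k}=n\bar L,\qquad\lambda_k(z_k(t))\ge\frac{w_k(\alpha t+4h)}{4L_k}.\tag{8}$$

We first bound the estimation error.

**Lemma C.1.** *Given the history through round $zL_k$, the vector $\boldsymbol\xi_k(z)$ has mean zero, and its expected squared norm is at most $7(\kappa Gn_kL_k)^2$.*

*Proof.* The masks cancel in $\sum_i\mathbf y_i$. The guards' noise is centered, and each team reports each coordinate with probability $1/B_k$. Since $U\mathbf a(\mathbf g)=\mathbf g$, the estimate is unbiased.

Each coordinate is reported by exactly one team. Hence the contribution of line 2 to $B_k\sum_i\mathbf y_i$ has entries of magnitude at most $B_k(2n_k/B_k)L_k\gamma$. Its squared norm is at most $4(\kappa Gn_kL_k)^2$.

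By Lemma 3.6, $B_kp_k\le3d$, and (1), the contribution of line 3 has expected squared norm at most
$$\begin{aligned}2B_k^2p_k\sigma_k^2\sum_b|W_{k,b}|&\le\frac{192(B_kp_k)^3\gamma^2\max\{1,m_k/d\}}{\epsilon^2}\\&\le\frac{2592\kappa^2G^2d\max\{d,m_k\}}{\epsilon^2}\le3(\kappa Gn_kL_k)^2.\end{aligned}\tag{9}$$
The cross term has mean zero, $U$ has operator norm one, and centering does not increase the second moment. $\blacksquare$

The next lemma explains why different block lengths do not interfere with each other.

**Lemma C.2.** *For every realization and every $\mathbf u\in\mathcal K$,*
$$\sum_{t=1}^T\Big(\sum_k\langle\tilde{\mathbf g}_k(t),\mathbf x(t)-\mathbf u\rangle-\frac{n\alpha}4\|\mathbf x(t)-\mathbf u\|^2\Big)\le nh\|\mathbf u\|^2+\sum_{t=1}^T\sum_k\frac{\|\tilde{\mathbf g}_k(t)\|^2}{2\lambda_k(z_k(t))}.$$

*Proof.* For $-2L_k<\tau\le T$ and $t\in[T]$, define the nonnegative functions
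$$\phi_{k,\tau}(\mathbf u)=\frac{\lambda_k(z_k(\tau))}2\Big\|\mathbf u-\mathbf x(\tau)+\frac{\tilde{\mathbf g}_k(\tau)}{\lambda_k(z_k(\tau))}\Big\|^2,\qquad\Psi_t=\sum_k\frac1{L_k}\sum_{\tau\in\mathcal T_k(z_k(t)-2)}\phi_{k,\tau}.$$
Over a complete block, the vectors $\tilde{\mathbf g}_k(\tau)$ sum to $\hat{\mathbf g}_k$. So $\Psi_t$ differs from the objective in (3) by a constant, and $\mathbf x(t)$ minimizes it over $\mathcal K$. Strong convexity and $\Psi_t(\mathbf x(t))\ge0$ give
$$\frac12\sum_k\lambda_k(z_k(t)-2)\|\mathbf u-\mathbf x(t)\|^2\le\Psi_t(\mathbf u).$$

Sum this over $t\in[T]$. Each $\phi_{k,\tau}$ appears with total weight at most one, and the terms with $\tau\le0$ add up to at most $\sum_kw_kh\|\mathbf u\|^2$. Thus
$$\frac12\sum_{t=1}^T\sum_k\lambda_k(z_k(t)-2)\|\mathbf u-\mathbf x(t)\|^2\le nh\|\mathbf u\|^2+\sum_{t=1}^T\sum_k\phi_{k,t}(\mathbf u).$$
The lemma follows by expanding $\phi_{k,t}$ and using $\lambda_k(z)-\lambda_k(z-2)=w_k\alpha/2$. $\blacksquare$

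The best comparator depends on the noise, so the errors $\boldsymbol\xi_k(z)$ do not simply vanish in expectation. To control them, define on $\mathbb R^d$
$$H_{k,z}(\mathbf u)=w_kh\|\mathbf u\|^2+\sum_{\ell=1}^z\Big(\frac{w_k\alpha L_k}4\|\mathbf u-\bar{\mathbf x}_k(\ell)\|^2-\langle\boldsymbol\xi_k(\ell),\mathbf u-\bar{\mathbf x}_k(\ell)\rangle\Big).$$
Substitute $\mathbf g_k(t)=\tilde{\mathbf g}_k(t)-\boldsymbol\xi_k(z_k(t))/L_k$ in (7). Use half of the quadratic term in Lemma C.2. Split the other half among the classes in proportion to $w_k$, and apply Jensen's inequality within each complete block. This gives
$$\max_{\mathbf u\in\mathcal K}\mathcal R(\mathbf u)\le2nhR^2+\sum_{t=1}^T\sum_k\frac{\|\tilde{\mathbf g}_k(t)\|^2}{2\lambda_k(z_k(t))}-\sum_k\min H_{k,Z_k}.\tag{10}$$

The quadratic $H_{k,z-1}(\mathbf u)+\frac{w_k\alpha L_k}4\|\mathbf u-\bar{\mathbf x}_k(z)\|^2$ has Hessian $\mu I$, where $2\mu=w_k(\alpha zL_k+4h)$. Its minimum is at least $\min H_{k,z-1}$, and its minimizer $\mathbf v$ is determined by the history through round $zL_k$. Completing the square gives
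$$\min H_{k,z}\ge\min H_{k,z-1}-\langle\boldsymbol\xi_k(z),\mathbf v-\bar{\mathbf x}_k(z)\rangle-\frac{\|\boldsymbol\xi_k(z)\|^2}{2\mu}.$$
By Lemma C.1, the inner product has mean zero. Write $\Sigma=\sum_{t=1}^T(\alpha t+4h)^{-1}$. Since $\min H_{k,0}=0$, Lemma C.1 and (8) yield
$$-\sum_k\mathbb E\min H_{k,Z_k}\le\sum_k\sum_{z=1}^{Z_k}\frac{7(\kappa Gn_kL_k)^2}{w_k(\alpha zL_k+4h)}\le7\kappa^2G^2n\bar L\,\Sigma.$$

Lemma C.1 also gives $\mathbb E\|\tilde{\mathbf g}_k(t)\|^2\le8(\kappa Gn_k)^2$. By (8), the middle term of (10) therefore has expectation at most $16\kappa^2G^2n\bar L\,\Sigma$. Adding the two bounds proves (4).

It remains to prove (5). From (1),
$$n_k\sqrt{L_k}\le n_k\sqrt{5D}+\Big(32n_k\sqrt{d\max\{d,m_k\}}/\epsilon\Big)^{1/2}.$$
For $k=k_0$, the quantity $n_k\sqrt{d\max\{d,m_k\}}$ is at most $nd$. For $k<k_0$, we have $m_k>d$, and Lemma 3.6 bounds it by $4\sqrt d\,2^km_k^{3/2}\le4\sqrt d\,\Phi$. Hence
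$$n\sqrt{\bar L}\le n\sqrt{5D}+\sqrt{32nd/\epsilon}+J\big(128\sqrt d\,\Phi/\epsilon\big)^{1/2}.$$
Squaring and applying the Cauchy–Schwarz inequality gives (5). $\blacksquare$

## D. Proof of Corollaries 3.9 and 3.10

For $\alpha=0$, we have $\Sigma=T/(4h)$. The right side of (4) is then $(2+23\kappa^2/4)nGR\sqrt{\bar LT}\le8\kappa^2nGR\sqrt{\bar LT}$.

For $\alpha>0$, the remark after Assumption 3.3 lets us take $R=2G/\alpha$ in (4). Then $2nhR^2=8nG^2\bar L/\alpha$. Moreover, $\Sigma\le\alpha^{-1}\ln(1+T)$ because $\bar L\ge1$. Substituting these two bounds completes the proof. $\blacksquare$

## E. Proof of Theorem 3.12

We use the accelerated gossip of Liu & Morse (2011), in the form also used by Wang et al. (2025).

**Lemma E.1** (Proposition 1 of Ye et al., 2023). *Under Assumption 3.11, let $\vartheta=(1+\sqrt{1-\sigma_2^2(P)})^{-1}$, $X^{-1}=X^0\in\mathbb R^{n\times d}$, and $X^{\ell+1}=(1+\vartheta)PX^\ell-\vartheta X^{\ell-1}$. With $\bar X=\frac1n\mathbf 1\mathbf 1^\top X^0$,*
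$$\|X^\ell-\bar X\|_F\le\sqrt{14}\,\big(1-(1-1/\sqrt2)\sqrt\rho\big)^\ell\,\|X^0-\bar X\|_F.$$

Applied to a unit mass at one learner, this lemma also shows that $D=O(\rho^{-1/2}\log(2n))$.

**The algorithm.** There is a single class, with block length $L$ and $B=\min\{\bar m,d\}$ chunks. Put
$$p=\lceil2d/B\rceil,\qquad\sigma=4p\gamma/\epsilon,\qquad\lambda(z)=n\Big(\frac hL+\frac\alpha2\Big\lceil\frac z2\Big\rceil\Big).$$
Learner $i$ plays $\mathbf x_i[z]$ throughout block $z$, with $\mathbf x_i[1]=\mathbf x_i[2]=\mathbf 0$. Let $\mathbf a_i$ be the sum of $\mathbf a(\nabla f_{t,i}(\mathbf x_i[z]))$ over that block. In the first round of block $z+1$, the shares are formed with fresh coins as follows.

- If only the decisions are protected, draw $\boldsymbol\nu_1\sim\mathrm{Lap}^{2d}(\sigma)$ and $\boldsymbol\zeta_i\sim\mathrm{Lap}^{2d}(\sigma\sqrt{2n}/\rho)$ for all $i$. Use one gossip step to compute
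$$\mathbf y_i=\mathbf a_i+\mathbb 1\{i=1\}\boldsymbol\nu_1+\boldsymbol\zeta_i-\sum_jP_{ij}\boldsymbol\zeta_j.$$
- If all messages are protected, each learner draws a uniform $r_i\in[B]$ and $\boldsymbol\nu_i\sim\mathrm{Lap}^{2d}(\sigma)$, and sets $\mathbf y_i=(\mathbf a_i+\boldsymbol\nu_i)|_{r_i}$.

The learners then run $L-1$ steps of accelerated gossip from the vectors $nBU\mathbf y_i$, whose average is $\hat{\mathbf g}(z)=BU\sum_i\mathbf y_i$. With its result $\hat{\mathbf g}^{(i)}(z)$, learner $i$ sets
$$\mathbf x_i[z+2]=\Pi_{\mathcal K}\Big(\mathbf x_i[z]-\frac{\hat{\mathbf g}^{(i)}(z)}{L\lambda(z)}\Big),$$
where $\Pi_{\mathcal K}$ is the Euclidean projection.

**Privacy.** In both cases, the protected view is a function of the shares. As in Appendix B, it suffices to find a translation of the noise that adds $\boldsymbol\Delta$ to the share of the affected learner $v$, where $\|\boldsymbol\Delta\|_1\le\epsilon\sigma/2$.

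In the second case, we translate $\boldsymbol\nu_v$ by $\boldsymbol\Delta$. In the first case, the equation $(I-P)\mathbf b=\mathbf e_v-\mathbf e_1$ has a solution with $\|\mathbf b\|_1\le\sqrt{2n}/\rho$. We translate $\boldsymbol\nu_1$ by $\boldsymbol\Delta$ and each $\boldsymbol\zeta_j$ by $b_j\boldsymbol\Delta$. Either way, the density changes by a factor of at most $e^{2\|\boldsymbol\Delta\|_1/\sigma}\le e^\epsilon$.

**Moments.** There are $\bar m$ guards, so the bound (9) still holds. In the first case, the masks cancel, and the conclusion of Lemma C.1 follows as before. Since $I-P$ has operator norm at most one, we also have
$$\mathbb E\sum_i\|B\mathbf y_i\|^2\le(\kappa GL)^2\big(n+3n^2+6n^4/\rho^2\big).$$
In the second case, the shares are conditionally independent, the estimate is unbiased, and
$$\mathbb E\sum_i\|B\mathbf y_i\|^2\le(\kappa GL)^2(nB+3n^2)\le4(\kappa GnL)^2.$$
So the conclusion of Lemma C.1 holds here too. In both cases, the input of the gossip has expected Frobenius norm at most $4n^3\kappa GL/\rho$.

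**Regret.** By the choice of $L$, the factor in Lemma E.1 after $L-1$ steps is at most $\rho/(4n^2T^2)$. Hence
$$\mathbb E\max_i\|\hat{\mathbf g}^{(i)}(z)-\hat{\mathbf g}(z)\|\le n\kappa GL/T^2.$$

Let $\mathbf x[z]$ be the virtual sequence obtained from the same update with the exact averages $\hat{\mathbf g}(z)$. It satisfies (3) for a single class. Put $\eta=\max_{i,z}\|\mathbf x_i[z]-\mathbf x[z]\|$. Projections are nonexpansive, $L\lambda(z)\ge nh$, and at most $T/L$ updates are used. Therefore $\mathbb E\eta\le\kappa G/(hT)$.

For $t$ in block $z$, write $\mathbf g=\nabla f_{t,j}(\mathbf x_j[z])$. Using $\alpha\operatorname{diam}(\mathcal K)\le2G$, we get
$$\begin{aligned}f_{t,j}(\mathbf x_i[z])-f_{t,j}(\mathbf u)&\le2G\eta+\langle\mathbf g,\mathbf x_j[z]-\mathbf u\rangle-\frac\alpha2\|\mathbf x_j[z]-\mathbf u\|^2\\&\le5G\eta+\langle\mathbf g,\mathbf x[z]-\mathbf u\rangle-\frac\alpha2\|\mathbf x[z]-\mathbf u\|^2.\end{aligned}$$
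The bound on $\mathbb E\max_{\mathbf u}\mathcal R(\mathbf u)$ in Appendix C uses only (2), (3), the bound on gradient norms, and Lemma C.1. It therefore applies to the virtual sequence with these gradients. Summing over $t$ and $j$ adds at most $5nTG\,\mathbb E\eta\le5\kappa nG^2/h$. $\blacksquare$

## F. Proof of Theorem 3.13

We first show that low regret requires a learner to track a hidden martingale. We then show that distance and privacy each prevent such tracking.

### F.1. From Regret to Tracking

Fix a learner $i$, a set $A$ of $N$ learners, and an integer $L\in[1,T]$. Divide the first $ZL$ rounds into $Z=\lfloor T/L\rfloor$ phases of length $L$. Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_Z$ be independent and uniform on $\{\pm1\}^d$. For positive steps with $\sum_z\delta_z^2\le R^2/8$, define
$$\mathbf u_0=\mathbf 0,\qquad\mathbf u_z=\mathbf u_{z-1}+\mathbb 1\{\|\mathbf u_{z-1}\|\le R/2\}\,\delta_z\boldsymbol\theta_z/\sqrt d.$$
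This martingale stays in $\mathcal K$. Since $\mathbb E\|\mathbf u_{z-1}\|^2\le R^2/8$, each indicator equals one with probability at least $1/2$.

In round $t$ of phase $z$, the adversary computes $\mathbf s_t=\operatorname{sgn}(\mathbf x_i(t)-\mathbf u_z)/\sqrt d$ coordinatewise, with $\operatorname{sgn}(0)=1$. It then chooses
$$f_{t,j}(\mathbf x)=\mathbb 1\{j\in A\}\frac G2\langle\mathbf s_t,\mathbf x\rangle+\frac\alpha2\|\mathbf x-\mathbf u_{z-1}\|^2.\tag{11}$$
After the last phase, all losses are $\frac\alpha2\|\mathbf x-\mathbf u_Z\|^2$. In both parts of the theorem, the gradients have norm at most $G/2+2\alpha R\le G$.

We call $(i,A,L)$ *hidden* if the following holds for every $z$ and every fixed value of $\boldsymbol\theta_1,\dots,\boldsymbol\theta_{z-1}$: the mutual information, in nats, between $\boldsymbol\theta_z$ and the decisions of learner $i$ in phase $z$ is at most $d/8$.

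**Lemma F.1.** *If $(i,A,L)$ is hidden, then*
$$\mathbb E[R_{T,i}]\ge L\sum_{z=1}^Z\Big(\frac{NG\delta_z}8-\frac{n\alpha z\delta_z^2}2\Big).$$

*Proof.* We compare with $\mathbf u_Z$. The rounds after the last phase contribute nonnegative regret. For $t$ in phase $z$, the martingale property gives $\mathbb E\langle\mathbf s_t,\mathbf u_z-\mathbf u_Z\rangle=0$ and $\mathbb E\|\mathbf u_Z-\mathbf u_{z-1}\|^2\le\sum_{\ell\ge z}\delta_\ell^2$. Hence
$$\mathbb E[f_t(\mathbf x_i(t))-f_t(\mathbf u_Z)]\ge\frac{NG}{2\sqrt d}\,\mathbb E\|\mathbf x_i(t)-\mathbf u_z\|_1-\frac{n\alpha}2\sum_{\ell\ge z}\delta_\ell^2.\tag{12}$$

Fix earlier signs for which $\|\mathbf u_{z-1}\|\le R/2$, and let $b_\ell=\mathbb E[\theta_{z,\ell}\mid\mathbf x_i(t)]$ for $\ell\in[d]$. Pinsker's inequality and the independence of the coordinates give
$$\frac12\sum_\ell\mathbb Eb_\ell^2\le\sum_\ell I(\theta_{z,\ell};\mathbf x_i(t))\le I(\boldsymbol\theta_z;\mathbf x_i(t))\le\frac d8.$$
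Thus $\sum_\ell\mathbb E|b_\ell|\le d/2$.

A random sign $\theta$ with mean $b$ satisfies $\mathbb E|y-a\theta|\ge a(1-|b|)$ for all real $y$ and $a\ge0$. So the conditional expectation of $\|\mathbf x_i(t)-\mathbf u_z\|_1$ is at least $\sqrt d\,\delta_z/2$, and its unconditional expectation is at least $\sqrt d\,\delta_z/4$. Substituting this into (12) and summing over $t$ proves the lemma. $\blacksquare$

For $\alpha=0$, take $\delta_z=R/\sqrt{8Z}$. Since $Z\ge T/(2L)$, a hidden triple gives
$$\mathbb E[R_{T,i}]\ge\frac{GR\sqrt{N^2LT}}{32}.\tag{13}$$
For $R=G/(4\alpha)$, take $\delta_z=NG/(16n\alpha z)\le R/(4z)$, so that $\sum_z\delta_z^2\le\pi^2R^2/96\le R^2/8$. A hidden triple then gives
$$\mathbb E[R_{T,i}]\ge\frac{3G^2N^2L}{512n\alpha}\sum_{z=1}^Z\frac1z\ge\frac{3G^2N^2L}{1024n\alpha}\Big(1+\ln\frac TL\Big).\tag{14}$$
It remains to find a hidden triple with $L\le T_0$ and $N^2L=\Omega(n^2\Lambda)$.

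### F.2. The Information Revealed by Exposed Sets

**Lemma F.2.** *Let $S_1,\dots,S_m$ be disjoint exposed sets, and let $A$ consist of $s$ learners from each of them. Put $\beta=\epsilon sL$. If $m\min\{\beta,\beta^2/2\}\le d/8$, then $(i,A,L)$ is hidden for every $i$.*

*Proof.* Fix $z$ and the earlier signs, and consider the game up to the end of phase $z$. Let $S_0$ contain the learners outside $S_1,\dots,S_m$. For $0\le j\le m$, let $\tau_j$ record the decisions of $S_j$ and the messages on $\partial S_j$. Let $\tau$ be the union of these records.

The eavesdropper may be unable to afford all of $\tau$. We first show that $\tau$ is nevertheless private for the losses in $S_1,\dots,S_m$.

*Step 1: factorization.* Let $\mathfrak F$ be the finite set of fixed loss sequences whose quadratic parts are as in (11), and in which each loss has its linear coefficient in $\{\mathbf 0\}\cup\{\pm G/(2\sqrt d)\}^d$. Write $\mathcal F_j$ for the losses of $S_j$.

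Each round has two steps, deciding and sending. At each step, the item that $S_j$ adds to $\tau$ is a function of its coins, of $\mathcal F_j$, and of the earlier part of $\tau_j$. Conditioning on the earlier items therefore constrains the coins of each group separately. By induction, the coins of different groups remain independent. Moreover, the conditional law of the next item of $S_j$ depends only on $\mathcal F_j$ and the earlier part of $\tau_j$.

Take the density of this conditional law with respect to its average over $\mathfrak F$, and multiply over all steps. We find that, with respect to a measure that does not depend on $\mathcal F$, the record $\tau$ has density
$$\varphi(\tau\mid\mathcal F)=\prod_{j=0}^mq_j(\tau_j,\mathcal F_j).\tag{15}$$

*Step 2: privacy of $\tau$.* Let $\mathcal F,\mathcal F'\in\mathfrak F$ differ in one loss of $S_j$, where $j\ge1$. The event
$$\{q_j(\tau_j,\mathcal F_j)>e^\epsilon q_j(\tau_j,\mathcal F_j')\}$$
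is determined by $\mathrm{View}_{\partial S_j}$. By (15), the difference $\varphi(\tau\mid\mathcal F)-e^\epsilon\varphi(\tau\mid\mathcal F')$ is nonnegative on this event and nonpositive outside it. Definition 3.4 says that its integral over the event is nonpositive. Hence, almost everywhere,
$$\varphi(\tau\mid\mathcal F)\le e^\epsilon\varphi(\tau\mid\mathcal F').\tag{16}$$
As $\mathfrak F$ is finite, one null set serves for all such pairs.

*Step 3: adaptive losses.* Let $\mathsf A$ be a deterministic adaptive adversary whose losses $\mathsf A(\tau)$ lie in $\mathfrak F$. For fixed coins, the game against $\mathsf A$ produces the losses $\mathcal F$ exactly when the game on the fixed sequence $\mathcal F$ produces a record with $\mathsf A(\tau)=\mathcal F$. In that case the two records coincide. Summing over $\mathcal F\in\mathfrak F$ shows that, against $\mathsf A$, the record has density $\varphi(\tau\mid\mathsf A(\tau))$.

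Let $\mathbb P_{\boldsymbol\theta}$ be the law of $\tau$ under (11) with $\boldsymbol\theta_z=\boldsymbol\theta$. Let $\mathbb P_{\boldsymbol\theta}^j$ be its law when the linear terms of $S_j$ in phase $z$ are deleted. Let $\mathbb Q$ be its law when all linear terms in phase $z$ are deleted. The law $\mathbb Q$ does not depend on $\boldsymbol\theta$.

For each fixed $\tau$, the first two adversaries differ in $sL$ losses. By (16), $X_j=\ln(d\mathbb P_{\boldsymbol\theta}/d\mathbb P_{\boldsymbol\theta}^j)$ lies in $[-\beta,\beta]$. By (15),
$$\ln\frac{d\mathbb P_{\boldsymbol\theta}}{d\mathbb Q}=\sum_{j=1}^mX_j$$
almost surely under $\mathbb P_{\boldsymbol\theta}$. Under the same law, Hoeffding's lemma gives $1=\mathbb Ee^{-X_j}\le e^{-\mathbb EX_j+\beta^2/2}$. Therefore $\mathbb EX_j\le\min\{\beta,\beta^2/2\}$, and
$$I(\boldsymbol\theta_z;\tau)\le\max_{\boldsymbol\theta}\mathrm{KL}(\mathbb P_{\boldsymbol\theta}\,\|\,\mathbb Q)\le m\min\{\beta,\beta^2/2\}\le d/8.$$
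Since $\tau$ includes the decisions of learner $i$, the lemma follows. $\blacksquare$

### F.3. Three Hidden Triples

**Distance.** For $n=1$, take $A=\{i\}$ and $L=1$. Otherwise, take two learners at distance $D$, and let $L=\lceil D/2\rceil$. Every learner is at distance at least $L$ from one of the two. So one of them, say $i$, is at distance at least $L$ from a set $A$ of at least $n/2$ learners.

In phase $z$, only the losses of $A$ depend on $\boldsymbol\theta_z$. By induction on $\ell$, a learner at distance at least $\ell$ from $A$ has received nothing that depends on $\boldsymbol\theta_z$ when it makes the $\ell$-th decision of the phase. Hence this triple is hidden, and it has $N^2L\ge n^2D/8$.

**The whole network.** Apply Lemma F.2 with $m=1$, $S_1=[n]$, and $s=n$. Every integer $L\in[1,L^*]$ gives a hidden triple, where
$$L^*=\frac d{8n\epsilon},\qquad N^2L^*=\frac{nd}{8\epsilon}.$$

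**Disjoint exposed sets.** Apply Lemma F.2 with the value of $s$ that attains $\Phi$, and with $m=m(s)$. Every integer $L\in[1,L^*]$ gives a hidden triple, where
$$L^*=\frac{\sqrt d}{2\epsilon s\sqrt m},\qquad N^2L^*=\frac{\sqrt d\,\Phi}{2\epsilon}.$$

In the last two cases, if $L^*\ge1$, we take $L=\lfloor L^*\rfloor\ge L^*/2$. If $L^*<1$, then $N^2L^*<n^2D$, so the first triple already achieves at least one eighth of $N^2L^*$. All the chosen values of $L$ are at most $T_0$. Consequently, some hidden triple satisfies $L\le T_0$ and
$$N^2L\ge\frac18\max\Big\{n^2D,\ \frac{nd}{8\epsilon},\ \frac{\sqrt d\,\Phi}{2\epsilon}\Big\}\ge\frac{n^2\Lambda}{88}.$$
Substituting this into (13) and (14) proves both parts of Theorem 3.13. $\blacksquare$
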